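# When Mixing Helps: Optimal Compressed Anomaly Detection and a Critical Number of Mixed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $N$ independent random variables, a few follow an anomalous distribution. At each of $T$ time-steps we see $M$ linear combinations of a fresh sample. We determine how large $T$ must be to identify the anomalies when the sensing matrices may be chosen in any way, even adaptively. If both distributions have finite variance and the prevalent one is not purely singular, then $MT$ must grow linearly in $N$, as it does without mixing. For power-law distributions we find the exact exponent of $N$ for all tail indices and every $M$. There is an explicit critical value $M_c$. Below it, mixing gains at most a constant factor. Above it, a sublinear number of observations suffices, and each further observation per time-step can save another power of $N$. In that regime, independent Gaussian matrices and a simple counting algorithm attain the optimal exponent.

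## 1 Introduction

Finding a few abnormal sources among many is a basic task in network monitoring, spectrum sensing and radar. The classical solution samples the sources separately [13, 16], and so needs at least one observation per source. Compressed sensing suggests that *mixed* observations, that is, linear combinations of the sources, might need far fewer.

Xu and Lai [17] and Cho, Xu and Lai [5] introduced this approach as *compressed hypothesis testing*. They showed that mixing can strictly improve error exponents, and they optimized the sensing vector in Gaussian cases. The question of which design minimizes the number of observations for general distributions is posed in [17], and the non-Gaussian design problem is again left open in [5].

Durgin et al. [7] allowed $M$ mixed observations of each sample. They proved that the *one-step greedy algorithm* (OSGA) is consistent for Gaussian variables, and they studied the trade-off between $M$ and the number of time-steps numerically. They closed by asking for finite-sample bounds, for a smaller memory burden, and for an understanding of heavy tails.

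The sharp results that we know of concern light tails. Ramesh, Murthy and Tyagi [14, 15] consider $K$ subgaussian anomalies among variables that are otherwise zero, with random matrices. They show that order $(K/M)^2\log N$ samples are necessary and sufficient when $\log^2K\le M<K/2$. Arias-Castro, Candès and Davenport [2] prove adaptive lower bounds which cover a Gaussian mean shift with $M=1$. Gaussian backgrounds also underlie lower bounds for sketches [1] and recent work on active anomaly detection [18]. Heavy-tailed sources have been studied under separate sampling [4].

We follow the setting of [7]. The variables $X_1,\dots,X_N$ are independent. Those indexed by an unknown set $\mathfrak K$ of size $K$ have the *anomalous distribution* $\mathcal D_2$, and the rest have the *prevalent distribution* $\mathcal D_1$. We observe
$$y_t=\phi_tx_t\in\mathbb R^M,\qquad 1\le t\le T,$$
where the $x_t$ are independent realizations of $(X_1,\dots,X_N)$.

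A *scheme* chooses each $\phi_t\in\mathbb R^{M\times N}$ from the past observations and a random seed, and outputs a set $\widehat{\mathfrak K}$ of size $K$. It may use full knowledge of both distributions. Let $T^*$ be the least $T$ for which some scheme has $\mathbb P(\widehat{\mathfrak K}=\mathfrak K)\ge3/4$ for every $\mathfrak K$. In statements about $T^*$ we assume $M\le N$ and $1\le K\le N/10$.

### 1.1 Contributions

For finite variances, we show that $MT^*\ge cN$ whenever $\mathcal D_1$ has an absolutely continuous component (Theorem 2). Thus, for fixed $M$ and $K$, separate sampling is optimal up to a constant.

Our main result (Theorem 3) concerns power laws. Let $\mathcal D_1$ and $\mathcal D_2$ have tail indices $\alpha$ and $\beta$, and put $\gamma=\min\{\alpha,2\}$. Fix $M$ and $K$. If $\beta\ge\gamma$, then $T^*\asymp N$. If $\beta<\gamma$, then
$$T^*=N^{\theta+o(1)},\qquad \theta=\min\left\{1,\ \frac\beta\gamma\max\left\{1,\frac{M-1+\gamma}{M-1+\alpha-\beta}\right\}\right\}.\tag{1}$$
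In particular, $\theta<1$ exactly when
$$M>M_c:=1+\frac{\gamma(2\beta-\alpha)}{\gamma-\beta}.$$
We determine $T^*$ up to constant factors when $M\ne M_c$, $\alpha\ne2$ and $\alpha<\beta+2$.

The sublinear exponents are attained with the Gaussian matrices of [7], by an algorithm that discards each matrix after use (Theorem 1). In contrast, OSGA is inconsistent for every power-law pair with $\theta<1$ (Proposition 1).

### 1.2 Organization

Section 2 defines the models, describes the algorithms, and proves the upper and lower bounds. Section 3 works out examples of the trade-off, and Section 4 concludes. The Appendix lists the notation.

## 2 Method

We first define two models. We then give two algorithms, analyze them, and show that no scheme does substantially better.

**Definition 1 (FV and PL).** Let $\mathcal D_1\ne\mathcal D_2$.

1. The pair follows the *finite-variance model* FV if both distributions have finite variance and $\mathcal D_1$ has a nonzero absolutely continuous component.
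2. For $\alpha,\beta>0$, the pair follows the *power-law model* PL$(\alpha,\beta)$ if the distributions have densities $f_1(z)\asymp(1+|z|)^{-1-\alpha}$ and $f_2(z)\asymp(1+|z|)^{-1-\beta}$ on $\mathbb R$.

FV contains all the Gaussian examples of [7]. PL contains the Student, Cauchy and symmetric non-Gaussian stable laws, with arbitrary location and scale.

The symbol $\asymp$ denotes equality up to constant factors. The positive constants $c,C$ may change from line to line. They depend only on the distributions and on quantities declared to be fixed.

When $\beta<\gamma$, define
$$\rho=\gamma\min\left\{1,\frac{M-1+\alpha-\beta}{M-1+\gamma}\right\}.$$
Then $\theta=\min\{1,\beta/\rho\}$, the sign of $\rho-\beta$ is that of $M-M_c$, and $\gamma-\beta\le\rho\le\gamma$. Moreover, $\rho<\gamma$ exactly when $\alpha<\beta+2$, and in that case
$$\rho=\alpha-\beta+(M-1)(1-\rho/\gamma).\tag{2}$$

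The following heuristic explains $\rho$. Mixing $g$ variables creates a background of size $g^{1/\gamma}$. A larger spike, of size $\ell$, reveals the direction of its column up to an angle $g^{1/\gamma}/\ell$. About $g(g^{1/\gamma}/\ell)^{M-1}$ prevalent columns lie within this angle, and each produces such a spike at rate $\ell^{-\alpha}$. The spike is visible, and the anomaly's rate $\ell^{-\beta}$ exceeds these false alarms, when $g\le\ell^\rho$.

### 2.1 Algorithms

Write $\phi_{t,n}$ for the $n$-th column of $\phi_t$.

#### 2.1.1 TC

OSGA returns the $K$ indices with the largest values of $\sum_t\langle y_t,\phi_{t,n}\rangle^2$. The *tube counting* (TC) algorithm instead counts how often $y_t$ lies far out in a thin tube around the line spanned by $\phi_{t,n}$. Reading a dominant coordinate from the direction of a few measurements is a familiar idea in sparse recovery [11].

> **Algorithm 1 (TC).**
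> **Input:** $y_t,\phi_t$ for $t\le T$; $K$; thresholds $\tau,\ell,b$. **Output:** $\widehat{\mathfrak K}$.
> 1. For each $t$ and $n$, put $v=\phi_{t,n}$ and $\hat x=\langle y_t,v\rangle/\|v\|^2$.
> 2. Record a *hit* for $n$ if $\|v\|\ge\tau$, $|\hat x|\ge\ell$ and $\|y_t-\hat xv\|\le b$.
> 3. Return the $K$ indices with the most hits.

TC uses $O(MN)$ operations per time-step and keeps only $N$ counters between time-steps.

#### 2.1.2 SH

*Successive halving* (SH) is a standard way to remove a logarithm by adaptivity [8, 13]. It needs a test, called a *round*, with the following property for some constant $\delta>0$. When applied to $g$ candidates, a round gives each anomalous candidate a hit with probability at least $p_g$, and each prevalent candidate a hit with probability at most $(1-\delta)p_g$.

> **Algorithm 2 (SH).**
> **Input:** a test as above; $K$; a constant $C_*$. **Output:** $\widehat{\mathfrak K}$.
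> 1. Start with all $N$ indices as candidates.
> 2. In stage $i=1,2,\dots$, with $g>K$ candidates, run $\lceil C_*(i+\log 2K)/p_g\rceil$ fresh rounds on the candidates alone.
> 3. Keep the $g'=\max\{K,\lceil g/2\rceil\}$ candidates with the most hits in this stage.
> 4. Return the candidates when $K$ remain.

### 2.2 Theoretical Guarantees

We begin with the finite-sample performance of TC.

**Theorem 1.** *Let $\beta<\gamma$, $\alpha\neq2$ and $\alpha<\beta+2$. Suppose that for all $u\ge1$,*
$$\mathcal D_1(|X|>u)\le Cu^{-\alpha},\qquad cu^{-\beta}\le\mathcal D_2(|X|>u)\le Cu^{-\beta}.$$
*Fix $M$ and $K_0$, and let $K\le K_0N^\kappa$, where $\kappa=\min\{\beta/\gamma,\,(M-1)(1/\rho-1/\gamma)\}$. Let the $\phi_t$ have i.i.d. $\mathcal N(0,1)$ entries. There are constants $\tau,C_1$ such that TC, with $\ell=\tau N^{1/\rho}$ and $b=C_1N^{1/\gamma}$, has the following properties.*

1. *For some $p\asymp N^{-\beta/\rho}$, each time-step gives an anomalous index a hit with probability at least $p$, and a prevalent index a hit with probability at most $p/2$.*
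2. *TC fails with probability at most $N\exp(-cTN^{-\beta/\rho})$.*

Only tail bounds are assumed here, so the distributions need not be known or have densities. The proof of part 1 applies, with the same constants, to any collection of at most $N$ variables containing at most $K_0N^\kappa$ anomalies.

*Proof.* Fix $n$ and condition on its column $v$, with $\|v\|\ge\tau$. This last event has the same positive probability for every $n$. Put $\sigma^2=\sum_{j\ne n}X_j^2$. By rotation invariance of the other columns, we may write
$$\hat x=X_n+\sigma G_1/\|v\|,\qquad \|y-\hat xv\|=\sigma\|G'\|,$$
where $G_1\sim\mathcal N(0,1)$, $G'\sim\mathcal N(0,I_{M-1})$, $X_n$ and $\sigma$ are independent. For $M=1$, take $G'=0$.

We claim that for every integer $r\ge1$ and all $u>0$,
$$\mathbb P(\sigma\ge u)\le C_r\left[Nu^{-\alpha}+Ku^{-\beta}+(Nu^{-\gamma})^r\right].\tag{3}$$
This follows by Fuk–Nagaev truncation [10]. The first two terms bound the probability that some $X_j^2$ exceeds $u^2/r$. The variables $X_j^2\mathbf 1\{X_j^2\le u^2/r\}$ have total mean $\mu\le C(Nu^{2-\gamma}+Ku^{2-\beta})$, since $\alpha\neq2$ and $\beta<2$. By Chernoff's bound, their sum reaches $u^2$ with probability at most $(e\mu/u^2)^r$. This gives (3) if $Ku^{-\beta}\le1$, and (3) is trivial otherwise.

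Since $K\le K_0N^{\beta/\gamma}$, (3) lets us choose $C_1$ so that $\mathbb P(\sigma\le b)\ge1/2$. The constants in the next two cases do not depend on $\tau\ge2$.

**Prevalent Case:** Put $z=\tau\ell/2$. A hit requires either $|X_n|\ge\ell/2$, or both $\sigma\ge z/|G_1|$ and $\|G'\|\le b|G_1|/z$. The last two events are independent given $G_1$, and $\mathbb P(\|G'\|\le u)\le Cu^{M-1}$. By (3), the hit probability is at most
$$C\ell^{-\alpha}+C_r(b/z)^{M-1}\left[Nz^{-\alpha}+Kz^{-\beta}+(Nz^{-\gamma})^r\right].$$
By (2),
$$(b/z)^{M-1}\le CN^{-(M-1)(1/\rho-1/\gamma)}=CN^{(\alpha-\beta)/\rho-1}.$$
In particular, $K(b/z)^{M-1}\le C$. Taking $r\ge\beta/(\gamma-\rho)$, we bound the hit probability by
$$C(\tau^{-\alpha}+\tau^{-2\beta})N^{-\beta/\rho}.$$

**Anomalous Case:** A hit occurs if $|X_n|\ge\ell$, $G_1X_n\ge0$, $\sigma\le b$ and $\|G'\|\le1$. This has probability at least $c\tau^{-\beta}N^{-\beta/\rho}$.

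Since $\alpha>\beta$, a large constant $\tau$ gives part 1. For part 2, apply Chernoff's bound to each count at the threshold $3Tp/4$, and take a union bound. ∎

**Lemma 1.** *For any $\mathcal D_1\ne\mathcal D_2$, SH with separate sampling gives*
$$T^*\le C(N/M+\log^2N)\log 2K.$$
*Under the distributional assumptions of Theorem 1, with $M$ and $K$ fixed, SH with the hits of TC gives $T^*\le CN^{\beta/\rho}$.*

*Proof.* In stage $i$, place a threshold at $(1-\delta/2)p_g$ times the number of rounds. Each count is on the wrong side of it with probability at most $\varepsilon_i=\exp(-cC_*(i+\log2K))$.

An anomaly is discarded only if its own count is on the wrong side, or at least $g'-K+1$ prevalent counts are. Since $g/(g'-K+1)\le2K$, Markov's inequality bounds the probability of losing an anomaly by $3K\varepsilon_i$. These bounds sum to at most $1/4$ for large $C_*$.

There are $O(\log N)$ stages, and stage $i$ has $g\le N2^{2-i}$. For separate sampling, choose a set $F$ with $\mathcal D_2(F)>\mathcal D_1(F)$, and call $X_n\in F$ a hit. Then $p_g$ is constant and a round takes $\lceil g/M\rceil$ time-steps. For TC tuned to $g$ variables, a round takes one time-step and $p_g\asymp g^{-\beta/\rho}$. Summing over the stages proves both claims. ∎

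The next result shows that OSGA cannot replace TC.

**Proposition 1.** *Assume PL$(\alpha,\beta)$ with $\lambda=\min\{\alpha,\beta\}<2$, and fix $M$ and $1\le K<N$. With i.i.d. Gaussian matrices, the failure probability of OSGA is bounded below by a positive constant independent of $T$.*

*Proof.* Fix $i\in\mathfrak K$ and $j\notin\mathfrak K$, and put $D_t=\langle y_t,\phi_{t,j}\rangle^2-\langle y_t,\phi_{t,i}\rangle^2$. OSGA fails if $\sum_tD_t>0$. Since $|D_t|\le\|\phi_t\|_F^4\|x_t\|^2$, we have $\mathbb P(|D_t|>u)\le Cu^{-\lambda/2}$.

With positive probability, column $j$ is within $0.1$ of $2e_1$ and all other columns are within $0.1$ of $e_1$. Let $k\in\{i,j\}$ have tail index $\lambda$. On this event, the coefficient of $X_k^2$ in $D_t$ exceeds $1$. If also $|X_k|\ge C\sqrt u$ with $u\geq 1$, and all other entries lie in $[-1,1]$, then $D_t>u$. Hence $\mathbb P(D_t>u)\ge cu^{-\lambda/2}$.

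Take $u=C'T^{2/\lambda}$ with $C'$ large. Since $\lambda<2$,
$$\mathbb P\Big(\sum_t|D_t|>u\Big)\le T\,\mathbb E\min\{1,|D_1|/u\}\le CTu^{-\lambda/2}\le\tfrac12.$$
The $T$ events $\{D_t>u,\ \sum_{t'\ne t}|D_{t'}|\le u\}$ are disjoint. Each has probability at least $c/T$, and each forces failure. ∎

### 2.3 Optimality

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$, applied to random vectors through their laws. We use these standard facts:

- $H$ is a metric, and adding independent noise to both arguments cannot increase it.
- $H^2$ is jointly convex and is at most the Kullback–Leibler divergence.
- $Q(E)\le2P(E)+2H^2(P,Q)$ for every event $E$.

For an $M\times N$ matrix $A$ with columns $a_n$, put $V_n=\sum_{j\ne n}a_jX_j$, where all $X_j\sim\mathcal D_1$. With $X\sim\mathcal D_1$ and $X'\sim\mathcal D_2$ independent of $V_n$, define
$$H_n=H(V_n+a_nX,\ V_n+a_nX'),\qquad\Gamma=\sup_A\sum_{n=1}^NH_n^2.$$
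The next lemma reduces adaptive schemes to a single matrix. Its main step, (4), is a known chain rule [9, 12], of which we include a short proof.

**Lemma 2.** $T^*\ge N/(72\Gamma)$.

*Proof.* Fix a set $J$ of size $K-1$ and an index $n\notin J$. Let $P$ and $P_n$ be the laws of the seed and the observations when the anomalous set is $J$ and $J\cup\{n\}$, respectively. Let $h_{n,t}$ be the squared Hellinger distance between the two conditional laws of $y_t$ given the past. The variables in $J$ only add independent noise, so comparison with the matrix whose $J$-columns are zero gives $\sum_{n\notin J}h_{n,t}\le\Gamma$.

Let $r_t^2$ be the density of the absolutely continuous part of the conditional law under $P_n$ with respect to that under $P$. Under $P$ and given the past, $\mathbb E(1-r_t)=h_{n,t}/2$ and $\mathbb E(1-r_t)^2\le h_{n,t}$. For $u,r\ge0$,
$$\frac1{1+ur}-\frac1{1+u}=\frac{u(1-r)}{(1+u)^2}+\frac{u^2(1-r)^2}{(1+u)^2(1+ur)}.$$
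Put $L_t=r_1\cdots r_t$. By this identity, $1/(1+L_t)$ has conditional expected increment at most $\frac98h_{n,t}$. Since $1-u\le4/(1+u)-2$,
$$H^2(P,P_n)=2\,\mathbb E_P(1-L_T)\le8\,\mathbb E_P\Big[\frac1{1+L_T}-\frac12\Big]\le9\,\mathbb E_P\sum_th_{n,t}.\tag{4}$$
A successful scheme therefore satisfies
$$\tfrac34(N-K+1)\le\sum_{n\notin J}P_n(n\in\widehat{\mathfrak K})\le2K+18T\Gamma.$$
The claim follows from $K\le N/10$. ∎

#### 2.3.1 FV

We first show that, apart from $M$ exceptional coordinates, $M$ linear measurements carry only $O(M)$ information about the individual coordinates. We use the Zamir–Feder inequality [19]: if $Z$ has i.i.d. entries of finite variance and finite differential entropy $\operatorname{Ent}(Z_1)$, and $F$ has $r$ linearly independent rows, then
$$\operatorname{Ent}(FZ)\ge r\operatorname{Ent}(Z_1)+\tfrac12\log\det FF^{\mathsf T}.$$
The exceptional coordinates are chosen by volume sampling, a tool from column subset selection [3].

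**Lemma 3.** *Let $Z$ be as above, and put $\delta=\frac12\log(2\pi e\operatorname{Var}Z_1)-\operatorname{Ent}(Z_1)$. For every matrix $A$ of rank $r$ there is a set $B$ of $r$ indices such that*
$$\sum_{n\notin B}I(Z_n;AZ)\le r(2\delta+\log2).$$

*Proof.* We may assume that $A$ has $r\geq1$ orthonormal rows and $N$ columns. Write $A_S$ for the columns in $S$. Draw an $r$-set $B$ with probability $\det(A_B)^2$. Form $S$ by adding each other index to $B$ independently with probability $1/2$.

By the Cauchy–Binet formula, $S$ is drawn with probability $2^{r-N}\det A_SA_S^{\mathsf T}$. Hence $\mathbb E[1/\det A_SA_S^{\mathsf T}]\le2^r$, and Jensen's inequality gives $-\mathbb E\log\det A_SA_S^{\mathsf T}\le r\log2$.

Independence, the Gaussian maximum entropy bound and the Zamir–Feder inequality give
$$\sum_{n\notin S}I(Z_n;AZ)\le I(Z_{S^c};AZ)=\operatorname{Ent}(AZ)-\operatorname{Ent}(A_SZ_S)\le r\delta-\tfrac12\log\det A_SA_S^{\mathsf T}.$$
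The left side has expectation $\frac12\mathbb E\sum_{n\notin B}I(Z_n;AZ)$, so some $B$ satisfies the claim. ∎

**Theorem 2.** *Suppose $\mathcal D_1$ has a nonzero absolutely continuous component, and let $\mathcal D_2$ be arbitrary. Let $\Delta=X'-X$ for any coupling of $X\sim\mathcal D_1$ and $X'\sim\mathcal D_2$. Then*
$$T^*\ge\frac{c}{\mathbb E\min\{1,\frac MN(1+\Delta^2)\}},$$
*where $c$ depends only on $\mathcal D_1$. In particular, under FV,*
$$cN/M\le T^*\le C(N/M+\log^2N)\log2K.\tag{5}$$

Some assumption on $\mathcal D_1$ is needed. If both distributions have finite support, one generic linear combination determines all of $x_t$, and $T^*=O(\log N)$.

*Proof.* There are $\varepsilon\in(0,1)$ and a bounded set $E$ of positive measure such that $\mathcal D_1\ge\varepsilon\operatorname{Unif}(E)$. Thus we may generate the prevalent variables so that $X_j=Z_j\sim\operatorname{Unif}(E)$ for $j$ in a random set $S$, which contains each index independently with probability $\varepsilon$. For each $n$, and given $S$, put
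$$V=\sum_{j\in S\setminus\{n\}}a_jZ_j,\qquad d_n(s)=H(V,V+sa_n),\qquad I_n=I(Z_n;V+a_nZ_n),$$
and let $w_n=\min\{1,I_n\}$.

Lemma 3 gives $\sum_{n\in S}w_n\le CM$. Since $w_n$ does not depend on whether $n\in S$,
$$\sum_n\mathbb Ew_n=\varepsilon^{-1}\mathbb E\sum_{n\in S}w_n\le CM.\tag{6}$$

We next bound $d_n$ by $I_n$. The information $I_n$ is the average over $z$ of the divergence of $V+za_n$ from $V+a_nZ_n$. So, for an independent copy $Z_n'$, the triangle inequality gives $\mathbb E\,d_n(Z_n-Z_n')^2\le4I_n$. The density of $Z_n-Z_n'$ is continuous and positive at zero. Hence $\int_{-s_0}^{s_0}d_n^2\le CI_n$ for a constant $s_0>0$.

The function $d_n$ is even and subadditive. For $s\in[0,s_0]$, averaging $d_n(s)^2\le2d_n(u)^2+2d_n(s-u)^2$ over $u\in[0,s_0]$ gives $d_n(s)^2\le CI_n$. Subadditivity and $d_n^2\le2$ then give, for all real $s$,
$$d_n(s)^2\le C\min\{1,w_n(1+s^2)\}.$$

By convexity, $H_n^2\le\mathbb E\,d_n(\Delta)^2$. The last display, concavity in $w_n$ and (6) now yield
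$$\Gamma\le CN\,\mathbb E\min\{1,\tfrac MN(1+\Delta^2)\}.$$
Lemma 2 gives the lower bounds, and Lemma 1 gives the upper bound. ∎

#### 2.3.2 PL

We can now state the main theorem.

**Theorem 3.** *Assume PL$(\alpha,\beta)$. If $\beta\ge\gamma$, then (5) holds. If $\beta<\gamma$, the following hold for fixed $M$ and $K$.*

1. *If $M<M_c$, then $T^*\asymp N$.*
2. *If $M=M_c$, then $cN/\log^3N\le T^*\le CN$.*
3. *If $M>M_c$, then $cN^{\beta/\rho}\le T^*\le C_\epsilon N^{\beta/\rho+\epsilon}$ for every $\epsilon>0$. One may take $\epsilon=0$ when $\alpha\ne2$ and $\alpha<\beta+2$.*

*For $\beta<\gamma$ and growing $M$ we have the following.*

4. *For fixed $K$ and $\epsilon>0$ there is $M_0$ such that, uniformly in $M_0\le M\le N$,*
$$c(N/M)^{\beta/\gamma}\le T^*\le C(N/M)^{\beta/\gamma+\epsilon}\log N.$$

*All the lower bounds hold uniformly in $K\le N/10$.*

The lower bounds must handle arbitrary matrices, whose columns may have very different lengths. We split the prevalent variables at random into two groups. One supplies Gaussian noise, which fixes a natural length for every column. The other supplies spikes that imitate those of the anomaly. A packing argument shows that most columns have many imitators.

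*Proof.* **Upper bounds:** Lemma 1 gives (5), parts 1 and 2, and part 3 when $\alpha\ne2$ and $\alpha<\beta+2$.

The tail assumption of Theorem 1 remains true when $\alpha$ is decreased. Also, $\rho$ is continuous in $\alpha$ and constant for $\alpha\ge\beta+2$. So the rest of part 3 follows by using an index slightly below $\min\{\alpha,\beta+2\}$.

For part 4, note that $\rho\to\gamma$ as $M\to\infty$. Choose $M_0$, and decrease $\alpha$ if needed, so that the exponent in Theorem 1 is at most $\beta/\gamma+\epsilon$. Divide the indices into $\lfloor M/M_0\rfloor$ blocks of size at most $g\le CN/M$. Give each block $M_0$ Gaussian rows, and count hits with thresholds tuned to $g$. Part 1 of Theorem 1 and a union bound over all indices give the claim.

By Lemma 2, it remains to bound $\sum_nH_n^2$ for an arbitrary matrix $A$.

**Noise and decoys:** Let $Z,\zeta,U$ be independent, where $Z\sim\mathcal N(0,1)$, $\mathbb P(\zeta>r)=r^{-\alpha}$ for $r\ge1$, and $U$ is the sum of the points of a Poisson process with intensity $(1+|z|)^{-1-\alpha}dz$.

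Both $\zeta Z$ and $Z+U$ have densities at most $C(1+|z|)^{-1-\alpha}$. For $\zeta Z$, the density is a constant times $\int_1^\infty r^{-\alpha-2}e^{-z^2/2r^2}dr$, which is bounded, and the substitution $r=|z|u$ gives the decay. For $Z+U$, condition on having $k$ points. If the sum is $z$, one of the $k+1$ summands has size at least $|z|/(k+1)$. So the conditional density is at most $C(k+1)^{2+\alpha}(1+|z|)^{-1-\alpha}$, and we average over $k$.

Therefore, for some $\varepsilon>0$, we may generate the prevalent variables by labelling each index $j$ independently:

- with probability $\varepsilon$, it is *noise*, and $X_j=\zeta_jZ_j$;
- with probability $\varepsilon$, it is a *decoy*, and $X_j=Z_j+U_j$;
- otherwise $X_j$ is drawn from the remainder of $\mathcal D_1$.

Condition on the labels and the $\zeta_j$, and let $D$ be the set of decoys. Put
$$\Sigma_n=\sum_{j\ne n\text{ noise}}\zeta_j^2a_ja_j^{\mathsf T},\qquad W_n=\sum_{j\ne n\text{ noise}}a_j\zeta_jZ_j+\sum_{j\in D\setminus\{n\}}a_jU_j.$$
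From now on, let $X$ have either of the laws $\mathcal D_1,\mathcal D_2$, and put $h_n=H^2(W_n+a_nX,W_n)$. By convexity and the triangle inequality, $H_n^2$ is at most the sum of $2\mathbb Eh_n$ over the two laws. Since $h_n$ does not depend on the label of $n$, we have $\sum_n\mathbb Eh_n=\varepsilon^{-1}\mathbb E\sum_{n\in D}h_n$. It is thus enough to bound $\mathbb E\sum_{n\in D}h_n$.

**Column lengths:** Let $s_n^2=a_n^{\mathsf T}\Sigma_n^\dagger a_n$ if $a_n$ lies in the range of $\Sigma_n$, and $s_n=\infty$ otherwise. Put $\Lambda=\sum_{n\in D}\min\{1,s_n^\gamma\}$. We claim that
$$\mathbb E\Lambda\le2M.\tag{7}$$
The argument adapts the leave-one-out method of [6]. Consider the matrix with columns $\zeta_na_n$, for $n$ noise. By the Sherman–Morrison formula, its leverage scores are $\zeta_n^2s_n^2/(1+\zeta_n^2s_n^2)$, read as $1$ if $s_n=\infty$. They sum to its rank, which is at most $M$. For fixed $s$,
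$$\mathbb E\frac{\zeta^2s^2}{1+\zeta^2s^2}\ge\tfrac12\max\big\{\min\{1,s^2\},\ \mathbb P(\zeta s\ge1)\big\}=\tfrac12\min\{1,s^\gamma\}.$$
Now $s_n$ is independent of $\zeta_n$ and of the label of $n$, and the two labels are equally likely. This proves (7).

For all decoys, $\Sigma_n$ is the same matrix $\Sigma$. Let $D'=\{n\in D:s_n\le1\}$. The other decoys contribute at most $2\Lambda$ to $\sum_{n\in D} h_n$, and deleting their terms from $W_n$ can only increase $h_n$. After applying $\Sigma^{-1/2}$ on the range of $\Sigma$, we may therefore assume for $n\in D'$ that
$$h_n=H^2(W_n+v_nX,W_n),\qquad W_n=G+\sum_{j\in D'\setminus\{n\}}v_jU_j.$$
Here $G$ is standard Gaussian in dimension at most $M$, $\|v_n\|=s_n\le1$, and $\sum_{n\in D'}s_n^\gamma\le\Lambda$.

**Splitting by size:** Partition $\mathbb R$ into sets $E_k$, and let $p_k=\mathbb P(X\in E_k)$. Let $Q$ be the law of $W_n$. Let $\chi_{n,k}$ be the $\chi^2$-divergence from $Q$ of the law of $W_n+v_nX$ given $X\in E_k$. Then
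$$\sqrt{h_n}\le\sum_k\sqrt{h_{n,k}},\qquad h_{n,k}:=\min\{2p_k,\ p_k^2\chi_{n,k}\}.\tag{8}$$
Indeed, the density of $W_n+v_nX$ with respect to $Q$ is $1+\sum_ku_k$, where $\int|u_k|\,dQ\le2p_k$ and $\int u_k^2\,dQ=p_k^2\chi_{n,k}$. We have $|\sqrt{1+u}-1|\le\min\{|u|,\sqrt{|u|}\}$, and the right side is subadditive in $u$. Minkowski's inequality gives (8).

**A bound for every $M$:** Put $\lambda=\min\{\beta,\gamma\}$. Apply (8) to $E_0=\{z:s_n|z|\le1\}$ and its complement $E_1$. Then $p_1\le Cs_n^\lambda$. The $\chi^2$-divergence of $G+w$ from $G$ is $e^{\|w\|^2}-1$. So data processing and Minkowski's inequality give
$$p_0\sqrt{\chi_{n,0}}\le2\,\mathbb E\big[s_n|X|;\ s_n|X|\le1\big]\le2\,\mathbb E(s_n|X|)^{\lambda/2}\le Cs_n^{\lambda/2}.$$
Hence $h_n\le C\min\{1,s_n^\lambda\}$ for all $n\in D$. Hölder's inequality and (7) yield
$$\Gamma\le CN(M/N)^{\lambda/\gamma},$$
with $C$ independent of $M$. This proves the lower bounds for $\beta\ge\gamma$ and in part 4.

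From now on, $\beta<\gamma$ and $M$ is fixed. We use (8) with the sets $E_\ell=\{z:\ell\le1+|z|<2\ell\}$, for $\ell=1,2,4,\dots$. Let $X^{(\ell)}$ denote $X$ conditioned on $E_\ell$. For either law of $X$, we have $p_\ell\le C\ell^{-\beta}$ and $|X^{(\ell)}|\le2\ell$, and $X^{(\ell)}$ has density at most $C/\ell$.

**Imitation:** Let $n\in D'$ satisfy $\ell s_n>1$. Call $j\in D'\setminus\{n\}$ an *imitator* of $n$ if
$$s_j\ge s_n\qquad\text{and}\qquad\ell s_n\,\|v_j/s_j-v_n/s_n\|\le1.$$
We claim that if $n$ has at least $m\ge1$ imitators, then
$$\chi_{n,\ell}\le C(1+\ell^\alpha/m).\tag{9}$$

For an imitator $j$, put $t_j=s_n/s_j\in(1/\ell,1]$. The variable $t_jX^{(\ell)}$ has density at most $C/(t_j\ell)$ and is supported on $|z|\le2t_j\ell$. On that interval, the Poisson intensity defining $U_j$ is at least
$$(3t_j\ell)^{-1-\alpha}\ge3^{-1-\alpha}\ell^{-\alpha}/(t_j\ell).$$
So the intensity dominates $c\ell^{-\alpha}$ times the law of $t_jX^{(\ell)}$.

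By superposition of Poisson processes, $W_n$ is the sum of $G+\eta_1+\dots+\eta_\Pi$ and an independent vector, which we may drop. Here $\Pi$ is Poisson with mean $q=cm\ell^{-\alpha}$. The $\eta_i$ are independent copies of $\eta=v_Jt_JX^{(\ell)}$, where $J$ is uniform among $m$ imitators. By the definition of an imitator, $\|\eta-v_nX^{(\ell)}\|\le2$.

Let $F_k$ be the density of $G+\eta_1+\dots+\eta_k$, and let $F_k'$ be the density of this sum plus an independent $v_nX^{(\ell)}$. The coupling above writes $F_k'$ and $F_{k+1}$ as mixtures of standard Gaussians with centers at distance at most $2$. Joint convexity gives $\int(F_k')^2/F_{k+1}\le e^4$. With $\pi_k=\mathbb P(\Pi=k)$, the Cauchy–Schwarz inequality gives
$$1+\chi_{n,\ell}\le\int\frac{(\sum_k\pi_kF_k')^2}{\sum_k\pi_{k+1}F_{k+1}}\le e^4\sum_{k\ge0}\frac{\pi_k^2}{\pi_{k+1}}=e^4\sum_{k\geq0}\pi_k\frac{k+1}q=e^4\Big(1+\frac1q\Big).$$
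This proves (9).

**Packing:** Fix $\ell$ and put $R=\ell^{1-\rho/\gamma}\ge1$. We bound $\Psi_\ell=\sum_{n\in D'}h_{n,\ell}$ by dividing the columns into three groups.

*Short columns, $\ell s_n\le1$.* Here $\chi_{n,\ell}\le e^{4\ell^2s_n^2}-1\le C(\ell s_n)^\gamma$. Since $\rho\geq\gamma-\beta$, their contribution is at most $C\Lambda\ell^{\gamma-2\beta}\le C\Lambda\ell^{\rho-\beta}$.

*Long columns, $\ell s_n>R$.* There are at most $\Lambda(\ell/R)^\gamma=\Lambda\ell^\rho$ of these. Each has $h_{n,\ell}\le C\ell^{-\beta}$, so they also contribute at most $C\Lambda\ell^{\rho-\beta}$.

*Intermediate columns, $1<\ell s_n\le R$.* Their number is at most $N_\ell:=\min\{N,\Lambda\ell^\gamma\}$. They exist only if $\rho<\gamma$, so (2) applies. Partition the unit sphere into $L\le CR^{M-1}$ cells of diameter at most $1/R$. Assign each column to the cell containing its direction, and rank the columns in each cell by decreasing length.

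The column of rank $m$ has at least $m-1$ imitators. Put $B=\ell^{\alpha-\beta}\ge1$. By (8) and (9),
$$h_{n,\ell}\le C\ell^{-2\beta}+C\ell^{-\beta}\min\Big\{1,\frac B{m-1}\Big\}\le C\ell^{-2\beta}+C\ell^{-\beta}\frac B{B+m}.$$
The first terms total at most $C\Lambda\ell^{\gamma-2\beta}$. In a cell with $k$ columns, $\sum_{m\le k}B/(B+m)\le B\log(1+k/B)$. By concavity, the sum over all cells is at most $LB\log(1+N_\ell/(LB))$. This expression increases with $LB$, and (2) gives $LB\le C\ell^\rho$.

Combining the three groups, and also recording the trivial bound, we have
$$\Psi_\ell\le C\ell^{\rho-\beta}\left[\Lambda+\log(1+N_\ell\ell^{-\rho})\right],\qquad\Psi_\ell\le CN\ell^{-\beta}.\tag{10}$$

**Summing over sizes:** By (8) and Minkowski's inequality,
$$\sum_{n\in D'}h_n\le\Big(\sum_\ell\sqrt{\Psi_\ell}\Big)^2.$$
If $\rho<\beta$, the bracket in (10) is at most $2\Lambda+\gamma\log\ell$, so the series converges and the right side is at most $C(1+\Lambda)$.

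If $\rho\ge\beta$, put $\ell_*=N^{1/\rho}$. For $\ell\le\ell_*$, use the first bound in (10), whose bracket is at most $\Lambda+1+\rho\log(\ell_*/\ell)$. For $\ell>\ell_*$, use the second. When $\rho>\beta$, both parts of the series are dominated by the terms nearest $\ell_*$. When $\rho=\beta$, the first part has $O(\log N)$ terms, each at most $C\sqrt{(1+\Lambda)\log N}$, and the second part is bounded.

Taking expectations and using (7), we conclude that
$$\Gamma\le\begin{cases}C,&M<M_c,\\ C\log^3N,&M=M_c,\\ CN^{1-\beta/\rho},&M>M_c.\end{cases}$$
Lemma 2 gives the lower bounds in parts 1–3. ∎

## 3 Examples

This section evaluates the theorems in particular cases. The values are computed from (1) and are not simulations.

### 3.1 FV

The JSM-2R experiments of [7] use $\mathcal D_1=\mathcal N(0,1)$ and $\mathcal D_2=\mathcal N(\mu,1)$, with $\mu=7$ and $N=100$. Theorem 2 with $\Delta=\mu$ gives $MT^*\ge cN/(1+\mu^2)$, in agreement with [2]. Mixing can therefore be valuable when $\mu^2$ is comparable to $N$, as it is in those experiments. For fixed $M$ and $K$, Theorem 2 shows that the advantage stays bounded as $N$ grows, for every pair in FV.

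### 3.2 PL

Table 1 lists $\theta$ for Student distributions with $\alpha$ and $\beta$ degrees of freedom.

**Table 1.** The exponent $\theta$ in $T^*=N^{\theta+o(1)}$.

| $\alpha$ | $\beta$ | $M_c$ | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|---|---|---|---|
| 1 | 3/4 | 3 | 1 | 1 | 1 | 12/13 | 3/4 |
| 3/2 | 1 | 5/2 | 1 | 1 | 14/15 | 6/7 | 2/3 |
| 1 | 1/2 | 1 | 1 | 2/3 | 3/5 | 4/7 | 1/2 |
| 5/2 | 1 | 0 | 2/3 | 3/5 | 4/7 | 5/9 | 1/2 |
| 3 | 1 | −1 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

In the second row, every scheme with one or two observations per time-step needs order $N$ observations in total. With three per time-step, order $N^{14/15}$ suffice. In the fourth row, each additional observation per time-step lowers the total $MT^*$ by a power of $N$. The multiple-observation model of [7] is thus polynomially more powerful than the single-observation model of [5, 17], even when the latter is used adaptively.

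The last row extends to any $\mathcal D_1$ with all moments finite and an absolutely continuous component, such as a Gaussian. If $\mathcal D_2(|X|>u)\asymp u^{-\beta}$ for $u\geq1$, with $\beta<2$, then Theorem 2 gives $T^*\ge c(N/M)^{\beta/2}$. Theorem 1, with $\alpha$ just below $\beta+2$, matches this exponent for fixed $M$ and $K$.

## 4 Conclusion

For a fixed number of anomalies, we determined the optimal growth of the number of time-steps over all adaptive linear designs, in both the finite-variance and the power-law models. In these models, mixing saves a power of $N$ exactly when $\beta<\min\{\alpha,2\}$ and $M>M_c$. In that case independent Gaussian matrices attain the optimal exponent. Otherwise separate sampling does.

Several questions remain. Our bounds differ by a polylogarithmic factor at $M=M_c$, and by a factor $N^{o(1)}$ in the sublinear regime when $\alpha=2$ or $\alpha\ge\beta+2$. In the sublinear regime, Theorem 1 preserves the optimal exponent for $K\le N^\kappa$, but we do not determine the exponent for larger $K$, where anomalies can imitate one another. Finally, the thresholds of TC depend on the tail bounds, and we have not optimized their constants. It would be useful to choose them from the data.

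## Appendix

| Symbol | Meaning |
|---|---|
| $N$, $K$ | Numbers of variables and of anomalies |
| $M$, $T$ | Observations per time-step, and number of time-steps |
| $\mathfrak K$, $\widehat{\mathfrak K}$ | Anomalous index set and its estimate |
| $\mathcal D_1$, $\mathcal D_2$ | Prevalent and anomalous distributions |
| $\phi_t$, $\phi_{t,n}$ | Sensing matrix at time $t$ and its $n$-th column |
| $T^*$ | Least number of time-steps over all schemes |
| $\alpha$, $\beta$, $\gamma$ | Tail indices of $\mathcal D_1$ and $\mathcal D_2$, and $\min\{\alpha,2\}$ |
| $\rho$, $\theta$, $M_c$ | Exponent defined in Section 2, exponent of $T^*$, and critical value of $M$ |
| $H$, $\Gamma$ | Hellinger distance, and the largest value of $\sum_nH_n^2$ |
| FV, PL | Finite-variance and power-law models |
| OSGA, TC, SH | One-step greedy algorithm, tube counting, successive halving |
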